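# LEVENBERG—MARQUARDT TYPE METHODS WITH ARBITRARILY VARYING DIAGONAL WEIGHTS

Claude

*Autonomous unpublished manuscript*

Let $F$ be a Fréchet differentiable operator between real Hilbert spaces $H_1$ and $H_2$. The least squares problem for $F$ consists in minimizing

$$\varphi(x)=\|F(x)\|^2, \tag{1}$$

and it leads to the equation

$$[F'(x)]^*F(x)=0. \tag{2}$$

For a bounded linear operator $J$ and a positive definite operator $U$ put

$$A(J,U,\alpha)=(J^*J+\alpha U^2)^{-1}J^*\quad(\alpha>0),\qquad A(J,U,0)=U^{-1}(JU^{-1})^+.$$

The second operator is the weighted pseudoinverse. It is defined when the range $R(J)$ is closed, and it is then the norm limit of the first as $\alpha\to0$. We study the methods

$$x_{k+1}=x_k-\varepsilon_kA_kF(x_k),\qquad A_k=A(F'(x_k),U_k,\alpha_k),\qquad k=0,1,\ldots \tag{3}$$

Vaarmann [1] analysed these methods for a constant $U_k=U$ and observed that $U$ can be removed by renorming $H_1$. In computations, however, $U_k$ is often diagonal and is chosen anew at every step [2, 3]. No single renorming removes such a sequence. We therefore ask: *for which $F$ does the method (3) converge however the diagonal weights are changed along the way?*

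Let $H_1=X_1\oplus\dots\oplus X_n$ be an orthogonal sum of blocks of any dimension. By a *weight* we mean an operator $U$ that acts on $X_i$ as multiplication by a number $u_i>0$. The numbers $u_{ki}$ belonging to $U_k$ are subject to no upper bound, no positive lower bound and no bound on their variation. For $T\subset\mathcal I=\{1,\dots,n\}$ let $X_T=\bigoplus_{i\in T}X_i$ and $T^c=\mathcal I\setminus T$. We write $z_T$ for the projection of $z$ onto $X_T$ and put $J_Tz=Jz_T$. The index $\{i\}$ is shortened to $i$.

The answer is that the condition $\|[F'(x)]^+\|\leqslant C$ of the usual theory has to be imposed on *all partial derivatives* $F'_T(x)$. Here and below such an inequality includes the closedness of the range.

For Lipschitz continuous $F'$ and a small initial residual, this condition bounds the length $\sum\|x_{k+1}-x_k\|$ explicitly and independently of all $U_k$ and $\alpha_k$ (Theorem 1). For twice continuously differentiable $F$, consider a solution of (2) at which the second order condition and the step size restriction of the ordinary damped Gauss—Newton method hold. The residual there may have any size. Near such a solution our condition is necessary and sufficient for a length bound that persists under small changes of the right-hand side (Theorem 2). For affine $F$ with $\|F_i'\|\leqslant K$ and $CK\geqslant3$, the best constant in the length bound is of the form $C(cCK)^{n-1}$, with $c$ between two absolute positive constants (Lemma 2 and Theorem 3). Even when all weighted pseudoinverses are bounded independently of $n$, varying the weight can move the limit exponentially far.

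The recent local theory for non-isolated solutions [4–6] keeps the scaling operator fixed. For a single step, the boundedness of $A(J,U,0)$ over diagonal $U$ is the theorem of Dikin, Stewart and Todd [7–10]. It was studied in Hilbert space in [11], and Wei [12] showed that rank preserving conditions on submatrices govern the stability of stiffly weighted pseudoinverses. These results do not control a sum of infinitely many steps.

The closest result known to us on whole trajectories is due to Güntürk and Thao [13] and was extended to polyhedral cones in [14]. They consider relaxed projections onto finitely many subspaces in regular position, applied one at a time in any order, with relaxation parameters in a compact part of $(0,2)$. They prove that the trajectories have uniformly bounded length. In (3) the operator is nonlinear, all blocks move at once, and each of them may move arbitrarily slowly.

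**1.** Both convergence theorems rest on a combinatorial lemma. The idea of ordering the variables and giving them geometric coefficients in a Lyapunov function is known from consensus dynamics [15]. Let $\kappa\geqslant1$, $0<\theta\leqslant1/2$ and $B=3\kappa/\theta$. For a family $p=(p_T)_{T\subset\mathcal I}$ of nonnegative numbers put

$$V(p)=\sum_{j=1}^n\ \min_{|T|\geqslant j}B^{2j-|T|}p_T. \tag{4}$$

Since $B\geqslant6$, summing geometric series gives

$$B^np_{\mathcal I}\leqslant V(p)\leqslant\tfrac43B^np_{\mathcal I},\qquad |V(p)-V(p')|\leqslant\tfrac43B^n\max_T|p_T-p'_T|. \tag{5}$$

**Lemma 1.** *Let $p_T,p'_T,\gamma_i,\sigma_i$ be nonnegative numbers, let $Z=\{i:\gamma_i=0\}$, and let the following conditions hold for every $T$:*

1° $p_\emptyset=0$, *and* $\gamma_i\leqslant p_T$ *for* $i\in T$;

2° $p_{T\cup i}\leqslant\kappa(2p_T+\gamma_i)$ *for* $i\notin T$;

3° $p'_T\leqslant p_T-\theta\sum_{i\in T\setminus Z}\sigma_i\gamma_i/p_T+\sum_{i\notin T}\sigma_i$.

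*Then* $V(p')+\sum_{i\notin Z}\sigma_i\leqslant V(p)$.

Proof. Repeated use of 2° gives $p_Z=0$. Put $T_0=Z$. As long as $t_a=|T_a|<n$, let $T_{a+1}$ minimize $B^{-|T|}p_T$ among the sets with $|T|>t_a$. The last set is $\mathcal I$. With $t_{-1}=0$, the $j$-th minimum in (4) is attained at $T_a$ whenever $t_{a-1}<j\leqslant t_a$. Hence

$$V(p')-V(p)\leqslant\sum_a\beta_a\,(p'_{T_a}-p_{T_a}),\qquad \beta_a=\sum_{t_{a-1}<j\leqslant t_a}B^{2j-t_a}. \tag{6}$$

Let $i\notin T_a$. By the choice of $T_a$ and $T_{a+1}$,

$$p_{T_a\cup i}\geqslant Bp_{T_a},\qquad p_{T_a\cup i}\geqslant B^{t_a+1-t_{a+1}}p_{T_{a+1}}.$$

The first inequality and 2° give $\kappa\gamma_i\geqslant\frac23p_{T_a\cup i}$, that is, $\theta\gamma_i\geqslant2B^{-1}p_{T_a\cup i}$. Therefore

$$\theta\gamma_i\geqslant2p_{T_a},\qquad \theta\gamma_i\geqslant2B^{t_a-t_{a+1}}p_{T_{a+1}}\qquad(i\notin T_a). \tag{7}$$

For $a\geqslant1$ the set $T_a$ is not contained in $Z$, so $p_{T_a}>0$. Now 1° and (7) show that $T_a=\{i:\gamma_i\leqslant p_{T_a}\}$, and this is also true for $a=0$. Consequently $T_0\subset T_1\subset\dots$

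Insert 3° into (6). The numbers $\sigma_i$ with $i\in Z$ do not occur. For $i\in T_{a+1}\setminus T_a$ we use (7) and $\beta_{a+1}\geqslant B^{t_{a+1}}$. The coefficient of $\sigma_i$ is then at most

$$\beta_0+\dots+\beta_a-\frac{\theta\beta_{a+1}\gamma_i}{p_{T_{a+1}}}\leqslant\sum_{j=1}^{t_a}B^j-2B^{t_a}\leqslant-1.\qquad\square$$

**2.** Fix $K$ and $C$ with $\kappa=CK\geqslant1$, and consider linear operators $J$ such that

$$\|J_i\|\leqslant K\quad(i\in\mathcal I),\qquad \|J_T^+\|\leqslant C\quad(T\subset\mathcal I). \tag{8}$$

Let $P_T$ be the orthogonal projector onto $R(J_T)$, let $P=P_{\mathcal I}$, and put

$$\Lambda=8C(6\kappa)^{n-1}.$$

If $\tilde J$ also satisfies (8), then, as in [1, Lemma 1],

$$\tau(J,\tilde J):=\max_T\|P_T-\tilde P_T\|\leqslant C\|J-\tilde J\|. \tag{9}$$

Indeed, $(I-\tilde P_T)P_T=(I-\tilde P_T)(J_T-\tilde J_T)J_T^+$, and $\|P_T-\tilde P_T\|$ is the larger of $\|(I-\tilde P_T)P_T\|$ and $\|(I-P_T)\tilde P_T\|$.

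For $A=A(J,U,\alpha)$ one has $0\leqslant JA\leqslant I$, and $d=-Ar$ satisfies the normal equations

$$J_i^*(r+Jd)+h_id_i=0,\qquad h_i=\alpha u_i^2,\quad i\in\mathcal I. \tag{10}$$

Norms that decrease by the length of each step appear in the theory of matrix products [16]. We need one that serves all weights at once and depends on $J$ in a Lipschitz manner.

**Lemma 2.** *To every $J$ satisfying* (8) *there corresponds a seminorm $N_J$ on $H_2$ with the following properties. For all $r\in H_2$, all $A=A(J,U,\alpha)$ with $\alpha\geqslant0$, all $0\leqslant\varepsilon\leqslant1$ and all $\tilde J$ satisfying* (8),

$$\tfrac34\Lambda\|Pr\|\leqslant N_J(r)\leqslant\Lambda\|Pr\|, \tag{11}$$

$$N_J(r-\varepsilon JAr)+\varepsilon\|Ar\|\leqslant N_J(r), \tag{12}$$

$$N_{\tilde J}(r)\leqslant N_J(r)+\tfrac53\Lambda\,\tau(J,\tilde J)\,\|r\|. \tag{13}$$

Proof. Take $\theta=1/2$, $p_T=\|P_Tr\|$ and $\gamma_i=\|J_i^*r\|/K$. Condition 1° of Lemma 1 is clear. To check 2°, let $q=p_{T\cup i}$ and write $P_{T\cup i}r=Jz$ with $z\in X_{T\cup i}$, $\|z\|\leqslant Cq$. Then $\|Jz_T\|\leqslant(1+\kappa)q$, and

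$$q^2=\langle r,Jz_T\rangle+\langle J_i^*r,z_i\rangle\leqslant(1+\kappa)qp_T+\kappa q\gamma_i .$$

Fix $i$ and put $\Theta_i=I-K^{-2}J_iJ_i^*$, $p'_T=\|P_T\Theta_ir\|$. If $i\in T$, then

$$(p'_T)^2-p_T^2=\|\Theta_ir\|^2-\|r\|^2\leqslant-\gamma_i^2.$$

If $i\notin T$, then $p'_T\leqslant p_T+\gamma_i$. Thus 3° holds with $\sigma_i=\gamma_i$ and $\sigma_j=0$ for $j\neq i$. For $v(r)=V(p)/K$ Lemma 1 gives

$$v(\Theta_ir)+K^{-2}\|J_i^*r\|\leqslant v(r). \tag{14}$$

Define

$$N_J(r)=\inf\{v(r^1)+\dots+v(r^l):\ l\geqslant1,\ r^1+\dots+r^l=r\}.$$

This is a seminorm, because $v(tr)=|t|v(r)$. Since $\Lambda=\frac43B^n/K$, (5) gives (11) for $v$ and hence for $N_J$. Applying (14) to every term of a decomposition shows that (14) also holds for $N_J$.

Let $\alpha>0$, $d=-Ar$, $\hat r=r+Jd$ and $\omega_i=K^2/h_i$. By (10), $d_i=-J_i^*\hat r/h_i$, so that

$$\Big(1+\sum\omega_i\Big)\hat r=r+\sum\omega_i\Theta_i\hat r .$$

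The triangle inequality and (14) yield

$$\Big(1+\sum\omega_i\Big)N_J(\hat r)\leqslant N_J(r)+\sum\omega_iN_J(\hat r)-\sum\|d_i\|.$$

This proves (12) for $\varepsilon=1$. Smaller $\varepsilon$ follow by convexity, and $\alpha=0$ by passing to the limit.

Finally, let $\tau=\tau(J,\tilde J)$ and let $\tilde v$ belong to $\tilde J$. For $w\in R(J)$ we obtain from (5)

$$\tilde v(w)\leqslant v(w)+\Lambda\tau\|w\|\leqslant(1+\tfrac43\tau)v(w).$$

Since $v\circ P=v$, only decompositions within $R(J)$ are needed to compute $N_J(Pr)=N_J(r)$. Hence $N_{\tilde J}(Pr)\leqslant N_J(r)+\frac43\Lambda\tau\|Pr\|$. By (11), $N_{\tilde J}(r-Pr)\leqslant\Lambda\tau\|r-Pr\|$. Adding these and using the Cauchy inequality gives (13). $\square$

Remark 1. From (11), (12) and the triangle inequality,

$$\|Ar\|\leqslant\Lambda\|JAr\|\leqslant\Lambda\|Pr\|. \tag{15}$$

If $F$ is affine with $F'=J$ and $0<\varepsilon_k\leqslant1$, then summing (12) gives, for every $x_0$,

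$$\sum_{k\geqslant0}\|x_{k+1}-x_k\|\leqslant\Lambda\|PF(x_0)\|. \tag{16}$$

**3.** We turn to nonlinear operators and write $P_T(x)$, $P(x)$ for the projectors belonging to $J=F'(x)$. Arbitrary weights can freeze a block. To conclude that the limit solves (2) we shall therefore require

$$\sum_{k\geqslant0}\frac{\varepsilon_k}{1+\alpha_ku_{ki}^2}=\infty\qquad\text{for every } i\in\mathcal I. \tag{17}$$

For $F(x)=x$ the $i$-th block is multiplied at step $k$ by $1-\varepsilon_k/(1+\alpha_ku_{ki}^2)$, so this requirement cannot be omitted.

**Theorem 1.** *Let $S=\{x\in H_1:\|x-x_0\|\leqslant\varrho\}$, and suppose that*

1° $\|F'(x)-F'(y)\|\leqslant L\|x-y\|$ *in $S$;*

2° *$F'(x)$ satisfies* (8) *and* $\|P_T(x)-P_T(y)\|\leqslant L_0\|x-y\|$ *in $S$ for all $T$* (*by* (9) *one may take* $L_0=CL$);

3° $2\Lambda\|P(x_0)F(x_0)\|\leqslant\varrho$ *and* $10\Lambda L_0\|F(x_0)\|\leqslant1$;

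4° $0<\varepsilon_k\leqslant1$ *and* $2\Lambda L\varepsilon_k\|A_kF(x_k)\|\leqslant1$.

*Then, for arbitrary weights $U_k$ and arbitrary $\alpha_k\geqslant0$, the sequence* (3) *stays in $S$ and has a limit $x^*$, with*

$$\|x_k-x^*\|\leqslant\sum_{j\geqslant k}\|x_{j+1}-x_j\|\leqslant2\Lambda\|P(x_k)F(x_k)\|. \tag{18}$$

*If* (17) *holds, then $x^*$ solves* (2).

Proof. Let $N_k=N_{F'(x_k)}$, $\nu_k=N_k(F(x_k))$ and $l_k=\sum_{j<k}\|x_{j+1}-x_j\|$. We show by induction that

$$l_k\leqslant2(\nu_0-\nu_k),\qquad \|F(x_k)\|\leqslant\|F(x_0)\|+l_k/(4\Lambda).$$

Assume this for $k$. Then $\|F(x_k)\|\leqslant\frac32\|F(x_0)\|$ by (11). For $s=x_{k+1}-x_k$ we have $\|s\|\leqslant\nu_k$ by (12). Hence $l_{k+1}\leqslant2\nu_0\leqslant\varrho$ and $x_{k+1}\in S$.

The vector $\hat r=F(x_k)+F'(x_k)s$ satisfies $\|\hat r\|\leqslant\|F(x_k)\|$. By 1° and 4°,

$$\|F(x_{k+1})-\hat r\|\leqslant\tfrac12L\|s\|^2\leqslant\|s\|/(4\Lambda).$$

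This gives the second inequality for $k+1$. The first follows from (11)–(13) and 3°:

$$\nu_{k+1}\leqslant N_{k+1}(\hat r)+\tfrac14\|s\|\leqslant N_k(\hat r)+\tfrac52\Lambda L_0\|F(x_0)\|\,\|s\|+\tfrac14\|s\|\leqslant\nu_k-\tfrac12\|s\|.$$

Summing the last estimate from $k$ onwards proves (18).

By (10),

$$\varepsilon_k\|[F_i'(x_k)]^*F(x_k)\|\leqslant(nK^2+\alpha_ku_{ki}^2)\|x_{k+1}-x_k\|. \tag{19}$$

If $[F_i'(x^*)]^*F(x^*)\neq0$, then (18) and (19) make the $i$-th series in (17) converge. $\square$

Remark 2. We have $\|A_kF(x_k)\|\leqslant\nu_k\leqslant\nu_0$. Thus all $\varepsilon_k\in(0,1]$ are admissible if $2\Lambda^2L\|P(x_0)F(x_0)\|\leqslant1$. If the projectors $P_T(x)$ do not depend on $x$ and 1°, 2° hold in the whole space, then $L_0=0$ and the damping 4° gives convergence from every starting point.

**4.** We now allow residuals of any size and show that the condition on the partial derivatives is the right one. For this purpose the method (3) is applied to $F-b$, where $b\in H_2$ is a small perturbation of the data.

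**Theorem 2.** *Let $F$ be twice continuously differentiable near a solution $\bar x$ of* (2), *let $\bar J=F'(\bar x)$, and let positive numbers $\mu,\bar\mu,\bar\varepsilon$ satisfy*

1° $\mu\|\bar Jz\|^2\leqslant\frac12\varphi''(\bar x)[z,z]\leqslant\bar\mu\|\bar Jz\|^2$ *for all* $z\in H_1$;

2° $\bar\varepsilon\bar\mu<2$.

*Then the following statements are equivalent.*

A. *There is a constant $C$ such that $\|[F_T'(x)]^+\|\leqslant C$ for all $T$ and all $x$ near $\bar x$.*

B. *There are $\delta>0$ and $M$ with the following property. If $\|x_0-\bar x\|\leqslant\delta$ and $\|b\|\leqslant\delta$, then the sequence* (3) *for $F-b$ is defined for all weights $U_k$, all $\alpha_k\geqslant0$ and all $0<\varepsilon_k\leqslant\bar\varepsilon$, and*

$$\sum_{k\geqslant0}\|x_{k+1}-x_k\|\leqslant M\,\|[F'(x_0)]^*(F(x_0)-b)\|.$$

C. *For some $\delta>0$ the first iterates $x_1$ obtained from all such $x_0$ and $b$, all weights $U_0$, all $\alpha_0>0$ and $\varepsilon_0=\bar\varepsilon$ form a bounded set.*

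*If these statements hold, $\delta$ is sufficiently small and* (17) *is fulfilled, then the limit in* B *solves* (2) *for $F-b$.*

Proof. Clearly B implies C.

Assume C. Subtracting the first steps for $b$ and for $0$ shows that $\|A(J,U,\alpha)\|\leqslant C$, with one constant $C$, for all $J=F'(x)$ with $\|x-\bar x\|\leqslant\delta$, all $U$ and all $\alpha>0$. Take $u_i=1$ for $i\in T$ and let $u_i\to\infty$ for $i\notin T$. Then

$$A(J,U,\alpha)=U^{-2}J^*(JU^{-2}J^*+\alpha I)^{-1}\to J_T^*(J_TJ_T^*+\alpha I)^{-1}. \tag{20}$$

Hence $\sqrt t/(t+\alpha)\leqslant C$ on the spectrum of $J_TJ_T^*$. Letting $\alpha\to0$, we see that its nonzero points satisfy $t\geqslant C^{-2}$. This is A.

It remains to derive B from A. Near $\bar x$ the derivative satisfies (8) with some $K$. Put

$$f=\|F-b\|^2,\qquad g=\tfrac12\nabla f.$$

As $(x,b)\to(\bar x,0)$ we have $g(x)\to0$ and $f''(x)\to\varphi''(\bar x)$. The positive constants $c,c_0,c_1,\ldots$ and all neighbourhoods below are independent of $x$, $b$, $U$, $\alpha$ and $\varepsilon$.

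*Construction of the numbers $p_T$.* Fix $T$ and let $Y=R(\bar J_T^*)$. This is a closed subspace of $X_T$ on which $\|\bar Jy\|\geqslant\|y\|/C$. By 1° we can choose $\eta>0$ so that, for $\|x-\bar x\|\leqslant2\eta$ and $\|b\|\leqslant\eta$, the form $f''(x)$ is uniformly bounded, it is uniformly positive definite on $Y$, and $4C\|F'(x)-\bar J\|\leqslant1$.

For $(x,b)$ sufficiently near $(\bar x,0)$, the function $f$ has a unique minimum point $\pi=\pi(x)$ on $\{x+y:y\in Y,\ \|y\|\leqslant\eta\}$. It is interior relative to $x+Y$, because $g(x)$ is small. By the implicit function theorem $\pi$ is continuously differentiable.

We claim that $g_T(\pi)=0$. By minimality, $w=P_T(\pi)(F(\pi)-b)$ is orthogonal to $F'(\pi)Y$. For $y=\bar J_T^+w\in Y$ we thus obtain, using (9),

$$\|w\|\leqslant\|w-F'(\pi)y\|\leqslant\|(P_T(\pi)-P_T(\bar x))w\|+\|(\bar J-F'(\pi))y\|\leqslant\tfrac12\|w\|.$$

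So $w=0$, which proves the claim.

Put $p_T(x)=(f(x)-f(\pi(x)))^{1/2}$. Strong convexity along $Y$, boundedness of $f''$ and $g_T(\pi)=0$ show that both $p_T(x)$ and $\|g_T(x)\|$ lie between positive constant multiples of $\|x-\pi\|$.

Since $\pi'(x)-I$ maps into $Y$, we have $\nabla(f\circ\pi)=2g(\pi)$. Thus $f\circ\pi$ is constant along $X_T$. Moreover,

$$\|\nabla p_T^2\|=2\|g(x)-g(\pi)\|\leqslant cp_T.$$

The functions $(p_T^2+t)^{1/2}$, $t>0$, are therefore uniformly Lipschitz, and so is their limit $p_T$. Altogether, on a ball about $\bar x$ and for small $b$, there is $c_0\geqslant1$ such that

$$c_0^{-1}\|g_T(x)\|\leqslant p_T(x)\leqslant c_0\|g_T(x)\|,\qquad |p_T(x)-p_T(x')|\leqslant c_0\|x-x'\|, \tag{21}$$

$$p_T(x+z)^2-p_T(x)^2=f(x+z)-f(x)\qquad(z\in X_T). \tag{22}$$

*Estimate of one step.* Let $J=F'(x)$, $r=F(x)-b$, $g=g(x)$, and put

$$d^T=-A(J_T,U,\alpha)r\in X_T,\qquad d=d^{\mathcal I},\qquad s=\varepsilon d.$$

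The operator $J_T$ satisfies (8), so (15) gives

$$\|d^T\|\leqslant\Lambda\|Jd^T\|\leqslant\Lambda C\|g_T\|. \tag{23}$$

In particular, all points $x+\varepsilon d^T$ are near $\bar x$ when $(x,b)$ is near $(\bar x,0)$.

The equations (10) with $i\in T$ show that $d_T=d^T-A(J_T,U,\alpha)Jd_{T^c}$ for $\alpha>0$, and hence also for $\alpha=0$. By (15),

$$\|s-\varepsilon d^T\|\leqslant c\|s_{T^c}\|. \tag{24}$$

Apply (10) to $J_T$. It gives

$$E_T:=-\langle g,d^T\rangle=\|Jd^T\|^2+\sum_ih_i\|d_i^T\|^2$$

and, together with (23),

$$\|g_i\|\,\|d_i^T\|\leqslant K\|Jd^T\|\,\|d^T\|+h_i\|d_i^T\|^2\leqslant(K\Lambda+1)E_T\qquad(i\in T). \tag{25}$$

Since $\|d^T\|^2\leqslant\Lambda^2E_T$, Taylor's formula and 1° yield

$$f(x+\varepsilon d^T)-f(x)\leqslant-2\varepsilon E_T+\varepsilon^2(\bar\mu+o(1))E_T,$$

where $o(1)\to0$ as $(x,b)\to(\bar x,0)$, uniformly in $U$, $\alpha$ and $\varepsilon\leqslant\bar\varepsilon$. By 2° the right-hand side is at most $-c\varepsilon E_T$ in a smaller neighbourhood. If $p_T(x)>0$, then (22) gives

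$$p_T(x+\varepsilon d^T)\leqslant p_T(x)-\frac{c\varepsilon E_T}{2p_T(x)}.$$

We bound $E_T$ from below by summing (25) over $i\in T$, and then replace $\varepsilon d^T$ by $s$ on both sides. By (21) and (24) the replacement costs at most a constant multiple of $\|s_{T^c}\|$. With $Z=\{i:g_i=0\}$ we arrive at

$$p_T(x+s)\leqslant p_T(x)-c_1\sum_{i\in T\setminus Z}\frac{\|s_i\|\,\|g_i\|}{p_T(x)}+c_2\sum_{i\notin T}\|s_i\|. \tag{26}$$

If $p_T(x)=0$, then $T\subset Z$ and $d^T=0$, and (26) follows directly from (21) and (24).

*Summation.* By (21) and (26), Lemma 1 applies to $p_T=p_T(x)$ and $p_T'=p_T(x+s)$ with

$$\gamma_i=\|g_i\|/c_0,\qquad\sigma_i=c_2\|s_i\|,\qquad\kappa=c_0^2,\qquad\theta=\min\{1/2,\ c_1/c_2\}.$$

Also $d^Z=0$, so $\|s\|\leqslant c\|s_{Z^c}\|$ by (24). Hence a constant multiple $W(x)$ of $V((p_T(x))_T)$ satisfies

$$W(x+s)+\|s\|\leqslant W(x)\leqslant M\|g(x)\|$$

for small $b$ and for $x$ in a fixed ball about $\bar x$. If $x_0,\dots,x_k$ lie in this ball, the path up to $x_{k+1}$ has length at most $M\|g(x_0)\|$. This quantity tends to zero with $\delta$. For small $\delta$ the iterates therefore never leave the ball, and B follows.

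The last assertion follows from (19) applied to $F-b$. $\square$

Remark 3. If $F(\bar x)=0$, then 1° holds with $\mu=\bar\mu=1$, and every $\bar\varepsilon<2$ is allowed.

Under A it suffices in general to verify 1° on $R(\bar J^*)$. Indeed, let $b=0$ and let $Q(x)$ be the orthogonal projector onto $R([F'(x)]^*)$. It is continuous by the argument for (9), and $g=Qg$. Since $g(\bar x)=0$, we get $g'(\bar x)=Q(\bar x)g'(\bar x)$, so by symmetry $g'(\bar x)$ vanishes on the kernel of $\bar J$. With the best constants, 1° and 2° then say exactly that the linearized Gauss—Newton step with $U=I$ and damping $\bar\varepsilon$ is a contraction of $R(\bar J^*)$ in the norm $\|\bar Jz\|$. Thus, under A, varying the weights imposes no additional restriction on the residual or on the damping.

In finite dimensions A means that every $F_T'(x)$ has constant rank near $\bar x$.

Remark 4. Without A the iterates may fail to converge even for $b=0$. We adapt Powell's example for coordinate search [17]. Let

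$$F(\xi)=1+\xi_1\xi_2+\xi_2\xi_3+\xi_3\xi_1$$

on $\mathbb R^3$, with scalar blocks. The point $\bar x=(1,-1,1)$ is a zero with $F'(\bar x)\neq0$, so $[F'(x)]^+$ is bounded near it.

Put $q_j=(-1)^j(1+2^{-j})$. Let $y_k$ have the coordinates $q_k,q_{k+1},q_{k+2}$, with $q_j$ in place $1+(j\bmod3)$. Then

$$F(y_k)=-2^{-k}-\tfrac38\,4^{-k},$$

and no partial derivative vanishes at $y_k$.

A vector $s$ is a step of (3) from $x$, with $\alpha=0$ and $0<\varepsilon<1$, whenever $s_i\,\partial_iF(x)>0$ for all $i$ and $F(x)+F'(x)s<0$. To see this, take $u_i^2=\partial_iF(x)/s_i$. As $F$ is affine in each variable, $s=y_{k+1}-y_k$ meets these conditions at $y_k$, except that two of its components vanish.

Give the two resting coordinates increments $\pm\delta_k$ of the required signs, while still sending the moving coordinate to $q_{k+3}$. Each $\delta_k$ affects only three steps, so all the strict inequalities hold if the $\delta_k>0$ are small enough. We obtain a sequence (3) with $F(x_k)\to0$ and six accumulation points. Its tails start arbitrarily near $\bar x$.

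**5.** Finally we show that the exponential size of $\Lambda$ in (16) is unavoidable. With two-dimensional blocks it already appears in one step. With scalar blocks it is caused by the changes of the weight alone.

**Theorem 3.** A. *For all $n\geqslant1$ and $\kappa\geqslant3$ there are an operator $J$ with two-dimensional blocks, satisfying* (8) *with $CK=\kappa$, and a weight $U$ such that*

$$\|A(J,U,0)\|\geqslant\tfrac12C(\kappa/3)^{n-1}.$$

B. *For all $n\geqslant2$ and $m\geqslant1$ there is an affine map $F:\mathbb R^n\to\mathbb R^{n-1}$ with $\|F(0)\|=1$ whose derivative $J$ satisfies* (8) *for scalar blocks with $K=C=(1+m)^2$, and which has the following properties. All operators $A(J,U,\alpha)$ have norm at most $C$. For $x_0=0$ and $0<\varepsilon_k\leqslant1$, every sequence* (3) *with a constant weight satisfies $\|x_k\|\leqslant C$. Some sequence* (3) *with $x_0=0$, $\varepsilon_k=1$ and varying weights converges to a zero $x^*$ of $F$ with*

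$$\|x^*\|\geqslant\tfrac12m^{n-2}.$$

Proof. Let $e_j$ denote the coordinate vectors, with $e_0=0$.

A. Choose $m\geqslant2$ with $m+2/m=\kappa$, and let

$$J_j(a_j,b_j)=(a_j+b_j)e_j+mb_je_{j-1}\in\mathbb R^n.$$

Then $\|J_j\|\leqslant K=\sqrt{m^2+2}$. Given $r\in R(J_T)$, define for $j\in T$ the number $b_j=r_{j-1}/m$ if $j\geqslant2$ and $j-1\notin T$, and $b_j=0$ otherwise. Put $a_j=r_j-b_j$. This is a preimage of $r$ in $X_T$ of norm at most $C\|r\|$, where $C=\sqrt{1+2/m^2}$. So (8) holds and $CK=\kappa$.

Let $u_j=t^j$ and $z=A(J,U,0)e_n$. Then $Jz=e_n$. The inclusion $z\in R(U^{-2}J^*)$ means that the blocks of $z$ satisfy $b_j=a_j+mt^{-2}a_{j-1}$, with $a_0=0$. By (15), $z$ stays bounded as $t\to\infty$. Every limit point therefore satisfies

$$a_j=b_j,\qquad 2b_n=1,\qquad 2b_j=-mb_{j+1}\quad(j<n).$$

Its norm is at least $(m/2)^{n-1}/\sqrt2$. It remains to note that $m/2\geqslant\kappa/3$ and $C<\sqrt2$.

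B. In $\mathbb R^{n-1}$ let $Q_1e_j=e_{j-1}$ for odd $j$ and $Q_1e_j=0$ for even $j$. Define $Q_2$ with the parities interchanged, and put

$$G=(I+mQ_1)(I+mQ_2).$$

Since $Q_1^2=Q_2^2=0$, both $\|G\|$ and $\|G^{-1}\|$ are at most $(1+m)^2$. The matrix $G$ is upper triangular, with $1$ on the diagonal and $m$ on the first superdiagonal. Let $J=(G,e_1)$, so that column $n$ repeats column $1$, and let $F(\xi)=J\xi+e_{n-1}$. Every element of $R(J_T)$ is a combination of distinct columns of $G$ occurring in $J_T$. This gives (8).

For a matrix of full row rank and diagonal $U$, the operator $A(J,U,0)$ is a convex combination of the $J_T^+$ for which the columns indexed by $T$ form a basis [7, 10]. Hence $\|z\|\leqslant C\|Jz\|$ for $z\in R(U^{-2}J^*)$. This gives $\|A(J,U,\alpha)\|\leqslant C$. For a constant weight it also applies to $z=x_k$. In that case $Jx_k=(\Pi-I)F(0)$, where $\Pi$ is a product of commuting operators between $0$ and $I$. Thus $\|x_k\|\leqslant C$.

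Call $-J_T^+r$ the *$T$-step* at the residual $r$. By (20) it is a limit of steps (3) with $\varepsilon=1$. For $j\leqslant n-1$ consider the finite sequences of $T$-steps, with $T\subset\{1,\dots,j\}$, that take the residual $e_j$ to $0$. Let $\ell_j$ be the supremum of the total variation of $\xi_1$ over these sequences. It is finite by (12), and $\ell_1=1$.

Let $j\geqslant2$ and $\beta=\|Ge_j\|^{-2}\in(0,1)$. The $\{j\}$-step followed by the $\{1,\dots,j-2\}$-step takes $e_j$ to

$$(1-\beta)e_j-\beta me_{j-1}.$$

Steps with $T\subset\{1,\dots,j-1\}$ neither depend on nor change the $j$-th component of the residual. We can therefore remove the second term by a nearly optimal sequence for $\ell_{j-1}$, and then the first term by a nearly optimal sequence for $\ell_j$. By linearity,

$$\ell_j\geqslant\beta m\ell_{j-1}+(1-\beta)\ell_j.$$

Hence $\ell_j\geqslant m\ell_{j-1}$ and $\ell_{n-1}\geqslant m^{n-2}$.

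Take a sequence for $j=n-1$ with variation greater than $m^{n-2}/\sqrt2$. In every step that decreases $\xi_1$, replace the index $1$ in $T$ by $n$. The residuals are unchanged, while $\xi_1-\xi_n$ now increases by the whole variation. The endpoint is thus a zero of $F$ of norm greater than $m^{n-2}/2$.

Approximate these finitely many steps by steps (3), and append one step with $\alpha=0$. Since $J$ is surjective, this last step removes the remaining residual, and it is as short as we please. $\square$

Remark 5. The operators $A_k$ have been evaluated exactly throughout. The variants of [1] in which the inverse operator is approximated recursively are not covered by Theorems 1 and 2.

## SUMMARY

Damped Levenberg—Marquardt and weighted Gauss—Newton methods are considered in Hilbert space. The scalar weights of $n$ blocks of unknowns and the regularization parameter may change arbitrarily at every step. Let $F$ be twice continuously differentiable near a least squares solution at which the second order and step size conditions of the damped Gauss—Newton method hold. The path length is then bounded, uniformly in these parameters and in small perturbations of the starting point and the data, if and only if the pseudoinverses of all partial derivatives $F_T'$ are locally bounded. For Lipschitz derivatives and small initial residuals the bound is explicit. Its exponential dependence on $n$ is unavoidable already for affine operators.
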